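# Least-Change Splitting Methods: Accelerated Minimax Optimization When the Small Block Is Hidden

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider strongly-convex-strongly-concave minimax problems with condition number $\kappa$ whose concave block has small dimension $n_y$. Existing global methods that profit from this imbalance must be told which directions to maximize. We show that this information is not needed. We give a deterministic algorithm that sees only gradients, starts from any point, and reaches relative accuracy $\epsilon$ with $\sqrt\kappa\,(n_y\ln\kappa)^{O(\ln\ln\kappa)}\ln(1/\epsilon)$ gradient evaluations, in every ambient dimension. For $n_y=\kappa^{o(1)}$ this is $\kappa^{1/2+o(1)}\ln(1/\epsilon)$, and the exponent $1/2$ is optimal even for convex minimization. The algorithm applies the least-change principle of quasi-Newton methods to the splitting of the variables instead of the Hessian.

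**Keywords:** minimax optimization, unbalanced dimensionality, saddle search, oracle complexity

## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x+y),\tag{1}$$

where $\mathbb R^n=\mathcal X\oplus\mathcal Y$ is an orthogonal splitting and $f$ is smooth and strongly-convex-strongly-concave (SCSC) with condition number $\kappa$. The extragradient method solves (1) with $O(\kappa\ln(1/\epsilon))$ gradients [21]. This is optimal when both subspaces are large [23].

Liu, Bi, Luo and Lui [13] studied *unbalanced dimensionality*, where $n_y=\dim\mathcal Y$ is small. Their partial-quasi-Newton (PQN) method computes the Hessian blocks involving $y$ exactly. It improves the local linear rate of the squared-Hessian method [14] from $1-\Theta(1/\kappa^2)$ to $1-\Theta(1/\kappa)$. With cutting planes in $\mathcal Y$, the dependence on $\kappa$ falls to $\sqrt\kappa$ globally [5, 6].

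The comparison in [13] involves two different resources. The squared-Hessian method never looks at the splitting, whereas PQN uses both the size of $\mathcal Y$ and its position. This suggests a question:

> *Can an algorithm exploit unbalanced dimensionality if it knows the size of the small block, but not where the block is?*

This is the information available in two familiar settings.

- **Saddle search.** In the computation of transition states, the number of unstable directions is prescribed, but the directions are unknown [4, 15].
- **Indefinite linear systems.** For quadratic $f$, Krylov methods need no splitting and lose little to a few negative eigenvalues. Their analysis rests on polynomials and does not extend to general $f$.

The Hessian does not reveal $\mathcal Y$ accurately enough. For $f=xy+\frac\mu2(x^2-y^2)$ with small $\mu$, rotating the splitting by an angle of order $1/\kappa$ can destroy convexity, while the Hessian eigenvectors are almost $45^\circ$ away from it.

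We answer the question affirmatively with the *least-change splitting* (LCS) method. To our knowledge, it has the first global, dimension-free $o(\kappa)$ bound that does not use the splitting, even for $n_y=1$. Table 1 gives a comparison. There are three main ingredients.

1. We estimate the reflection that defines the splitting by the matrix closest to the identity that fits all observed gradients. This estimate moves by more than $\theta$ at most $4n_y/\theta^2$ times.
2. We nest $O(\ln\ln\kappa)$ regularized problems. Inner levels need finer estimates, but they are called so often that their restarts add little to the total.
3. The estimate need not be a reflection and may be singular. We give an accelerated solver that uses only the inequalities the estimate satisfies at the queried points.

**Table 1.** Dimension-free oracle cost per unit of $\ln(1/\epsilon)$. For quasi-Newton methods, which also use second derivatives, we list the linear period.

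| Method | Needs the splitting | Convergence | Cost |
|---|---|---|---|
| Extragradient [21] | yes | global | $O(\kappa)$ |
| PQN [13] | yes | local | $O(\kappa)$ |
| Certificate transport [5] | yes | global | $O(n_y+\sqrt{n_y\kappa})$ |
| Squared Hessian [14] | no | local | $O(\kappa^2)$ |
| Bounds independent of $n_y$, e.g. [19, 20] | no | global | necessarily $\Omega(\kappa)$ |
| LCS (Theorem 4.8) | no | global | $\sqrt\kappa\,(n_y\ln\kappa)^{O(\ln\ln\kappa)}$ |

*Paper Organization.* Section 2 states the assumptions and Section 3 reviews related work. Section 4 describes and analyzes the method, and Section 5 concludes. Three lemmas are proved in the appendices.

## 2 NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $g=\nabla f$. For symmetric $A$, the matrices $|A|$ and $\operatorname{sign}(A)$ are defined spectrally, with $\operatorname{sign}(0)=1$. We put $|s|_A^2=\langle|A|s,s\rangle$. The letter $C$ denotes absolute constants that may change from line to line.

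**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is differentiable and $g$ is $L$-Lipschitz.

**Assumption 2.2.** There is an orthogonal splitting $\mathbb R^n=\mathcal X\oplus\mathcal Y$ with $\dim\mathcal Y\le n_y$ such that $f(x+y)$ is $\mu$-strongly convex in $x\in\mathcal X$ and $\mu$-strongly concave in $y\in\mathcal Y$.

The algorithm knows $L$, $\mu$ and $n_y\ge1$, and it can evaluate $g$. It knows nothing else about the splitting. No second derivatives are assumed. Let $\kappa=L/\mu$ and $J=P_{\mathcal X}-P_{\mathcal Y}$, where $P$ denotes orthogonal projection. Then $\|J-I\|_F^2\le4n_y$.

Given numbers $\phi(z)$ attached to points $z$, define the error of the trapezoid rule by

$$\tau(z,z')=\phi(z')-\phi(z)-\tfrac12\langle g(z)+g(z'),z'-z\rangle .$$

It is unchanged if a quadratic is added to $\phi$ and its gradient is added to $g$. For three points, put $s'=z'-z$ and $v'=g(z')-g(z)$, and define $s'',v''$ likewise. Expanding gives

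$$|\langle v',s''\rangle-\langle v'',s'\rangle|=2\,|\tau(z,z')+\tau(z',z'')+\tau(z'',z)|.\tag{2}$$

The next lemma is a symmetric form of the usual convex-concave inequality.

**Lemma 2.3.** *For $\phi=f$ and $s=z'-z$, we have $2|\tau(z,z')|+\mu\|s\|^2\le\langle J(g(z')-g(z)),s\rangle$. In particular, $\|g(z')-g(z)\|\ge\mu\|s\|$.*

*Proof.* Pass from $z$ to $z'$ through $z+P_{\mathcal Y}s$. Assumption 2.2 gives

$$f(z')-f(z)\le\langle g(z'),P_{\mathcal X}s\rangle+\langle g(z),P_{\mathcal Y}s\rangle-\tfrac\mu2\|s\|^2.$$

This is the claim with $\tau$ in place of $|\tau|$. Now exchange $z$ and $z'$. □

## 3 RELATED WORK

### 3.1 Methods That Use the Splitting

Gladin et al. [6] nest an accelerated method [18] inside a cutting-plane method and obtain $\tilde O(n_y\sqrt\kappa)$. Xu [22] proves a similar bound for problems with few constraints. Fomin and Gasnikov [5] improve the count to $O((n_y+\sqrt{n_y\kappa})\ln(1/\epsilon))$, up to an initialization term. These methods hold $y$ fixed while minimizing over $x$, so they need $\mathcal Y$. Each of our levels uses the nesting of [6] on estimated subspaces.

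### 3.2 Methods That Do Not Use the Splitting

Liu and Luo [14] approximate the square of the Hessian. Gentlest ascent and high-index saddle dynamics [4, 15] reflect the gradient in computed Hessian eigenvectors, and momentum accelerates their local convergence [16]. Methods of this type can fail to converge globally [11]. Su, Zhang and Zhao [19, 20] give global, dimension-free gradient bounds for functions with uniformly nondegenerate Hessian. Those bounds are expressed through the curvature parameters, so by [23] they are at least linear in $\kappa$.

We borrow several ideas:

- least-change updates [3] and learning a matrix from observed violations [10];
- running a fast method until its hypothesis is refuted [1];
- proximal acceleration [12] and the saddle envelope [7];
- the minimax argument of Debrunner and Flor [2], used in Appendix B.

## 4 LEAST-CHANGE SPLITTING METHODS

### 4.1 Algorithms

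**The estimator.** Let $\mathcal C$ be the set of symmetric $A$ with $\|A\|\le1$ for which some numbers $\phi(z)$ satisfy

$$2|\tau(z,z')|\le\langle A(g(z')-g(z)),z'-z\rangle\quad\text{for all points }z,z'\text{ queried so far}.\tag{3}$$

This set is a norm ball intersected with the projection of a polyhedron, so it is closed and convex. It shrinks over time, and it contains $J$ by Lemma 2.3. After every query we update

$$\hat J=\arg\min_{A\in\mathcal C}\|A-I\|_F .$$

No values of $f$ are needed.

**Parameters.** Let $\beta\in(0,1/4]$ be the absolute constant fixed in Appendix A, and let $C_0$ be a large absolute constant. Put

$$d=\lceil n_y/\beta^2\rceil,\qquad \chi=2n_y\log_2(2\kappa),\qquad K_*=\chi^{C_0},\qquad\Lambda=\max\{64\kappa,K_*\}.$$

Choose $\ell\ge2$ and $K_1\in[K_*,K_*^3]$ so that the sequence $K_{j+1}=K_j^{1.001}$ satisfies $K_1\cdots K_{\ell-1}=\Lambda$. To do so, let $\Sigma_\ell=\sum_{i=0}^{\ell-2}1.001^i$, take the largest $\ell$ with $K_*^{\Sigma_\ell}\le\Lambda$, and set $K_1=\Lambda^{1/\Sigma_\ell}$. This works because $\Sigma_{\ell+1}\le3\Sigma_\ell$. Define

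$$\lambda_1=\mu/4,\qquad\lambda_{j+1}=K_j\lambda_j,\qquad\theta_j=K_{j+1}^{-200},\qquad\eta=1/K_1 .$$

Then $\lambda_\ell\ge16L$. We fix $C_0$ last, so that $d\ln\Lambda\le K_1^{1/10}$ and $K_1$ exceeds every absolute constant required below.

**Snapshots and restarts.** The algorithm is a recursion with levels $0,\dots,\ell$. A call at level $j<\ell$ begins by storing the *snapshot* $A_j=\hat J$. After every query we test whether $\|\hat J-A_j\|_F>\theta_j$ for some active call. If so, the outermost such call is aborted, together with the calls below it. It then restarts with the same arguments and a new snapshot. An *attempt* is one run of a call, from a start or restart until it returns or is aborted.

**Subproblems.** For $j\ge1$, the routine $\mathrm{Solve}_j(G,z_0,\rho)$ receives a map

$$G(z)=g(z)+Wz+\text{const},\qquad W=\sum_{i=1}^j\lambda_iR_i,\qquad R_i=\operatorname{sign}(A_{i-1})+t_iI,\quad t_i\in[0,\tfrac12],\tag{4}$$

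and a queried point $z_0$ with $\|G(z_0)\|\le\lambda_j\rho$. The singular values of each $R_i$ lie in $[\frac12,\frac32]$. The routine must return a queried point $z$ with $\|z-z_0\|\le K_j^{10}\rho$ of one of two kinds:

- a *solution*: $\|z-z_0\|\le\rho/\eta$ and $\|G(z)\|\le K_j^{-200}\lambda_j\rho$;
- a *resonance*: $\|z-z_0\|>\rho/\eta$ and $\|G(z)\|\le\eta\lambda_j\|z-z_0\|$.

A resonance shows that the regularizer has cancelled the curvature of $f$ in some direction. A caller at level $j\ge1$ responds by changing the shift $t$.

---

**Algorithm 1** LCS

1. Query $g$ at the initial point $z$.
2. Repeat the following level-0 call $\lceil\log_2(1/\epsilon)\rceil$ times, stopping early if $g(z)=0$.
   - Set $A_0=\hat J$ and $G(\cdot)=g(\cdot)+\lambda_1\operatorname{sign}(A_0)(\cdot-z)$.
   - Replace $z$ by $\mathrm{Solve}_1(G,z,\|g(z)\|/\lambda_1)$.
3. Output $z$.

---

**Algorithm 2** $\mathrm{Solve}_j(G,z_0,\rho)$

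If $j=\ell$, apply $z\leftarrow z-W^{-1}G(z)$ exactly $\lceil100\log_2K_\ell\rceil$ times from $z_0$, querying each iterate, and return the last one.

If $j<\ell$, set $K=K_j$, $A=A_j=\hat J$ and $M=d\lceil16\log_2K\rceil$. Split $\mathbb R^n$ into spectral subspaces of $A$, with projections $P_0,P_1,P_2$:

- $U_0$ for the eigenvalues in $[-K^{-16},K^{-16}]$, with an orthonormal basis $(u_i)_{i\ge1}$;
- $U_2$ for the eigenvalues in $[1-2\beta,1]$;
- $U_1$ for the remaining eigenvalues.

For each stage $k=0,\dots,199$, pass to *local units*: replace $G$ by $z\mapsto G(z_k+r_kz)/(\lambda_jr_k)$, where $r_k=K^{8-k}\rho$. Try the shifts $t=0,\frac1{2M},\dots,\frac12$ in turn, with $R=\operatorname{sign}(A)+tI$, until the following steps finish. A shift is abandoned as soon as Prox returns a resonance.

1. Compute $\zeta_0=\mathrm{Reduce}(0)$ and $\zeta_i=\mathrm{Reduce}(u_i)$. Define $B:U_0\to U_0$ by $B^\top u_i=P_0(G(\zeta_i)-G(\zeta_0))$.
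2. If $k=0$ and $\sigma_{\min}(B)<\eta/4$, choose a unit $b\in U_0$ with $\|Bb\|<\eta/4$ and return $\mathrm{Reduce}(b)$ as the output of $\mathrm{Solve}_j$.
3. Otherwise let $z_{k+1}$ be the point $\mathrm{Reduce}(-B^{-1}P_0G(\zeta_0))$.

Return $z_{200}$. If $U_0=\{0\}$, we take $\sigma_{\min}(B)=\infty$.

---

**Algorithm 3** Subroutines, in local units

**Prox**$(c)$. Call $\mathrm{Solve}_{j+1}$ on the map $z\mapsto G(z)-G(0)+KR(z-c)$, with base point $0$ and radius $2(1+\|c\|)$.

**Slice**$(b)$, for $b\in U_0\oplus U_1$. Let $T=\lceil\sqrt{8K}\rceil$, $\delta=1/T$, and $\Pi=(I+A)/2$ on $U_2$. Starting from $a_0=p_0=0$, compute $\gamma_k=P_2G(\mathrm{Prox}(b+a_k))$ and

$$a_{k+1}=a_k+\delta(p_k-\delta\gamma_k),\qquad(1+\delta)p_{k+1}=p_k-\delta\big(\Pi\gamma_{k+1}+(I-\Pi)\gamma_k\big).\tag{5}$$

Return the first output of Prox for which $\|\gamma_k\|\le K^{-91}$.

**Reduce**$(b)$, for $b\in U_0$. Start with the localizer $\mathcal B=\{b'\in U_1:\|b'\|\le K\}$. At the centroid $b_i$ of the current localizer, compute $z=\mathrm{Slice}(b+b_i)$ and $\psi_i=AP_1G(z)$. If $\|\psi_i\|\le K^{-32}$, return $z$. Otherwise intersect the localizer with $\{b':\langle\psi_i,b'-b_i\rangle\le0\}$ and repeat.

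---

Each level therefore uses acceleration on $U_2$, cutting planes on $U_1$, and a finite-difference Newton step on $U_0$.

*Remark 4.1.* We count only gradient evaluations. Computing $\hat J$ is a semidefinite program, and centroids are treated as computable, as in [5]. The exponents are chosen for ease of proof, and the resulting constants are far too large for practical use. We therefore report no experiments.

### 4.2 Convergence Analysis

We first bound the number of restarts.

**Lemma 4.2.** *Calls at level $j$ restart at most $4n_y/\theta_j^2$ times in total. Every snapshot satisfies $\dim(U_0\oplus U_1)\le d$.*

*Proof.* Let $\hat J'$ be a later value of $\hat J$. The sets $\mathcal C$ are nested, so the projection inequality gives

$$\|\hat J'-I\|_F^2\ge\|\hat J-I\|_F^2+\|\hat J'-\hat J\|_F^2 .$$

Thus $\|\hat J-I\|_F^2$ never decreases. It is at most $4n_y$ because $J\in\mathcal C$. Attempts at level $j$ occupy disjoint time intervals, and an attempt that ends in its own restart raises this quantity by more than $\theta_j^2$. Finally, each eigenvalue of $A$ below $1-2\beta$ contributes at least $4\beta^2$ to $\|A-I\|_F^2$. □

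In Lemmas 4.3–4.6 we fix an attempt at a level $1\le j<\ell$ that has not been aborted, and we work in the local units of one stage. In these units $\lambda_j=1$ and $\lambda_{j+1}=K$. We compute $\tau$ from numbers $\phi$ that certify (3) for the current $\hat J$, after adding the quadratic in (4) and rescaling. These numbers may change after each query, so every argument below uses them at one fixed time.

**Lemma 4.3.** *For queried points $z,z'$, with $s=z'-z$ and $v=G(z')-G(z)$,*

$$2|\tau(z,z')|+\tfrac12|s|_A^2\le\langle Av,s\rangle+CK^{-200}(\|v\|+\|s\|)\|s\|.\tag{6}$$

*Proof.* Since $\|A-\hat J\|\le\theta_j\le K^{-200}$ and $\|W\|\le2$, inequality (3) gives

$$2|\tau|\le\langle Av,s\rangle-\langle AWs,s\rangle+K^{-200}(\|v\|+2\|s\|)\|s\|.$$

The snapshot $A$ was taken while the outer snapshots were valid, so $\|A-A_{i-1}\|_F\le\theta_{i-1}$ for $i\le j$. Also $A_{i-1}R_i\succeq\frac12|A_{i-1}|$. Hence

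$$\langle AWs,s\rangle\ge\tfrac12|s|_{A_{j-1}}^2-\tfrac32\sum_{i\le j}\lambda_i\theta_{i-1}\|s\|^2 .$$

Consecutive terms of the sum have ratio $K_i^{0.8}\ge2$, so $\sum_{i\le j}\lambda_i\theta_{i-1}\le2K^{-200}$. Expanding in the two eigenbases shows that $\big\||A|-|A_{j-1}|\big\|_F\le\|A-A_{j-1}\|_F\le K^{-200}$. Combining these bounds proves (6). □

For the next three lemmas, assume that $\|G(0)\|\le K^{-8}$ and that $\mathrm{Solve}_{j+1}$ meets its specification. Fix a shift that has not been abandoned. The call in $\mathrm{Prox}(c)$ is admissible, since its initial residual is at most $\frac32K\|c\|$. Define

$$\hat c(z)=z+R^{-1}(G(z)-G(0))/K .$$

Since $1/\eta\le K$, a solution $z=\mathrm{Prox}(c)$ satisfies

$$\|z\|\le2K(1+\|c\|),\qquad\|G(z)\|\le4K^2(1+\|c\|),\qquad\|\hat c(z)-c\|\le4K^{-200}(1+\|c\|).\tag{7}$$

We also regard the base point $z=0$ as a solution for $c=0$. To each solution we attach the value $h=\phi(z)+\frac1{2K}\langle R^{-1}G(z),G(z)\rangle$.

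**Lemma 4.4.** *Let $z,z'$ be solutions for $c,c'$ with $\|c\|,\|c'\|\le K^5$. Put $w=c'-c$, $v=G(z')-G(z)$ and $\xi=K^{-186}$. Then*

$$2\big|h'-h-\tfrac12\langle G(z)+G(z'),w\rangle\big|+\tfrac14|w|_A^2+\tfrac1{2K}|v|_A^2\le\langle Av,w\rangle+\xi.\tag{8}$$

*Proof.* First use $\hat w=\hat c(z')-\hat c(z)=s+R^{-1}v/K$ in place of $w$. The expression inside the absolute value then equals $\tau(z,z')$. Since $R$ commutes with $A$,

$$\langle Av,\hat w\rangle\ge\langle Av,s\rangle+\tfrac2{3K}|v|_A^2,\qquad\tfrac14|\hat w|_A^2\le\tfrac12|s|_A^2+\tfrac2{K^2}|v|_A^2 .$$

By (6) and (7), inequality (8) holds for $\hat w$ with error $CK^{-187}$. Replacing $\hat w$ by $w$ costs at most $CK^{-188}$, again by (7). □

**Lemma 4.5.** *If $\|b\|\le K+1$, then $\mathrm{Slice}(b)$ makes at most $C\sqrt K\ln K$ calls to Prox, all with $\|a_k\|\le K^{4.5}$.*

*Proof.* See Appendix A. □

**Lemma 4.6.** *If $\|b\|\le1$, then $\mathrm{Reduce}(b)$ makes at most $Cd\ln K$ calls to Slice. Its output $z$ satisfies*

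$$\|z\|\le\tfrac14K^2,\quad\|G(z)\|\le K^3,\quad\|(I-P_0)G(z)\|\le2K^{-16},\quad\|P_0\hat c(z)-b\|\le K^{-199}.\tag{9}$$

*Proof.* See Appendix B. □

On $U_0$, inequality (6) gives almost no monotonicity. Instead it makes the trapezoid rule nearly exact, which forces the reduced problem to be nearly linear. This is the basis of the next lemma.

**Lemma 4.7.** *For $1\le j\le\ell$, every attempt of $\mathrm{Solve}_j$ that is not aborted meets its specification. An attempt makes at most $C(d\ln K_j)^3\sqrt{K_j}$ calls to $\mathrm{Solve}_{j+1}$ if $j<\ell$, and at most $C\ln\Lambda$ queries if $j=\ell$.*

*Proof.* See Appendix C. □

We can now prove the main result.

**Theorem 4.8.** *Under Assumptions 2.1 and 2.2, for every initial point $z_{\rm in}$ and every $\epsilon\in(0,1)$, Algorithm 1 returns $z$ with $\|g(z)\|\le\epsilon\|g(z_{\rm in})\|$. With $\chi=2n_y\log_2(2\kappa)$, the number of gradient evaluations is at most*

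$$\chi^{\,C\ln(2+\ln\kappa/\ln\chi)}\,\sqrt\kappa\,\lceil\log_2(1/\epsilon)\rceil .$$

*Proof.* Suppose a level-0 call moves from $z$ to $z_+$. For both kinds of output,

$$\|G(z_+)\|\le\eta\|g(z)\|+\eta\lambda_1\|z_+-z\|.$$

Lemma 2.3 gives $\lambda_1\|z_+-z\|\le\frac14(\|g(z_+)\|+\|g(z)\|)$. Therefore

$$\|g(z_+)\|\le\eta\|g(z)\|+\tfrac{1+\eta}4\big(\|g(z_+)\|+\|g(z)\|\big).$$

As $\eta\le1/20$, we get $\|g(z_+)\|\le\frac12\|g(z)\|$. This proves the accuracy claim.

Let $H=\lceil\log_2(1/\epsilon)\rceil$, let $N_j$ be the number of attempts at level $j$, and put

$$\Lambda_j=K_1\cdots K_{j-1}=(K_j/K_1)^{1000}.$$

By Lemma 4.2, the number of restarts at a level $j\ge1$ is at most

$$4n_yK_j^{400.4}\le K_1K_j^{500}=K_1^{501}\sqrt{\Lambda_j}.$$

Level 0 has at most $K_1^{501}$ restarts. Hence $N_1\le H+2K_1^{501}$, and Lemma 4.7 gives

$$N_{j+1}\le K_1\sqrt{K_j}\,N_j+K_1^{501}\sqrt{\Lambda_{j+1}} .$$

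Divide by $\sqrt{\Lambda_{j+1}}$ and iterate to obtain $N_\ell\le K_1^{\ell-1}\sqrt\Lambda\,(H+3K_1^{501})$. Apart from the first query, only level $\ell$ evaluates gradients, at most $K_1$ per attempt.

Finally, $K_1\le\chi^{3C_0}$ and $\Lambda\le K_1\kappa$. Since $K_{\ell-1}\le\Lambda$, we have $1.001^{\ell-2}\le1+\ln\kappa/\ln\chi$. Substituting these three bounds proves the theorem. □

**Corollary 4.9.** *Under Assumptions 2.1 and 2.2, the following hold.*

*(a) For every $\nu\in(0,1/2]$, Algorithm 1 uses at most $\chi^{C\ln(1/\nu)}\kappa^{1/2+\nu}\lceil\log_2(1/\epsilon)\rceil$ gradients. For fixed $\nu$ this is polynomial in $n_y$.*

*(b) Let $\kappa\to\infty$ with $n_y=\kappa^{o(1)}$ and $\epsilon\le\kappa^{-2}$. Then the dimension-free deterministic gradient complexity of (1) is $\kappa^{1/2+o(1)}\ln(1/\epsilon)$, whether or not the splitting is known.*

*Proof.* For (a), apply $C\ln(2+x)\le\nu x+C'\ln(1/\nu)$ with $x=\ln\kappa/\ln\chi$. The upper bound in (b) follows because $\nu$ is arbitrary.

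For the lower bound, take $f(x+y)=f_0(x)-\frac\mu2\|y\|^2$ and start at $y=0$. Reducing $\|g\|$ by the factor $\epsilon$ reduces the distance to the minimizer of $f_0$ by the factor $\kappa\epsilon\le\sqrt\epsilon$. In sufficiently large dimension this takes $\Omega(\sqrt\kappa\ln(1/\epsilon))$ gradients for some $L$-smooth, $\mu$-strongly convex $f_0$ [17]. □

*Remark 4.10.* If $64\kappa\ge K_*$, the same proofs allow $\ell=2$ and $K_1=64\kappa$. The count is then $O(n_y^3\sqrt\kappa\ln^4(2\kappa)\ln(1/\epsilon))+\kappa^{O(1)}$. The extra levels serve only to remove this additive learning cost.

## 5 CONCLUSION

When $n_y=\kappa^{o(1)}$, knowing the position of the small block is worth at most a factor $\kappa^{o(1)}$ in gradient complexity. The accelerated exponent is available globally from the size of the block alone. We do not know whether the overhead $(n_y\ln\kappa)^{O(\ln\ln\kappa)}$ can be made polynomial in $n_y\ln\kappa$, or whether the $\sqrt{n_y\kappa}$ bound of [5] holds globally without the splitting. Finding a practical method with a comparable guarantee is also open.

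## A THE PROOF OF LEMMA 4.5

On $U_2$ we have $A\succeq\frac12I$ and $0\preceq I-\Pi\preceq\beta I$. For iterates of norm at most $K^{4.5}$, inequality (8) gives

$$h_i-h_k\le\langle\Pi\gamma_i+(I-\Pi)\gamma_k,a_i-a_k\rangle-\tfrac1{16}\|a_i-a_k\|^2-\delta^2\|\gamma_i-\gamma_k\|^2+\xi.\tag{10}$$

By (7), $\|\gamma_0\|\le5K^3$. Inequality (10) expresses convexity only when $\Pi=I$, and no minimizer is available for comparison. We therefore compare time averages of the trajectory with each other.

**Step 1: energy.** Put $e_k=\frac12\|p_k\|^2+\frac{\delta^2}8\|\gamma_k\|^2$ and $E_k=h_k+e_k$. Take (10) with $i=k+1$ and add half the squared norm of the second equation in (5). With $\Delta\gamma=\gamma_{k+1}-\gamma_k$, this gives

$$\begin{aligned}h_{k+1}-h_k+\tfrac{(1+\delta)^2}2\|p_{k+1}\|^2-\tfrac12\|p_k\|^2&\le\tfrac{\delta^2}2\big(\|\Pi\Delta\gamma\|^2-\|\gamma_k\|^2\big)-\delta^2\|\Delta\gamma\|^2+\xi\\&\le-\tfrac{\delta^2}4\|\gamma_{k+1}\|^2+\xi .\end{aligned}$$

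Hence

$$E_{k+1}+\delta e_{k+1}\le E_k+\xi\qquad(k\ge0).\tag{11}$$

Let $q_k=(1+\delta)p_k+\delta\Pi\gamma_k$. Then $q_{k+1}=p_k-\delta(I-\Pi)\gamma_k$, which is determined before $\gamma_{k+1}$ is computed. For $k<0$, set

$$(a_k,\gamma_k,h_k,q_k)=(a_0,\gamma_0,h_0,q_0),\qquad p_k=-\gamma_0,\qquad e_k=\|\gamma_0\|^2.$$

Inequality (10) still holds, and $E_k\le E_{-1}+k\xi$ for $k\ge0$. For all $k$,

$$\gamma_k=\frac{q_k-q_{k+1}}\delta-p_k,\qquad\max\Big\{\|p_k\|,\|q_k\|,\|q_{k+1}\|,\frac{\|a_{k+1}-a_k\|}\delta\Big\}\le C\sqrt{e_k}.\tag{12}$$

**Step 2: averages.** Let $\omega_i=(T-|i|)_+^2/Z$, where $Z\asymp T^3$ makes the weights sum to one. For any sequence, write $\bar x_m=\sum_i\omega_ix_{m+i}$. We claim that for every matrix $Q$ and vector $u$,

$$\Big|\sum_i\omega_i\langle\gamma_{m+i},Q(a_{m+i}-u)\rangle\Big|\le C\|Q\|\sqrt{\bar e_m}\,D,\qquad D=\sqrt{\bar e_m}+\|\bar a_m-u\|.\tag{13}$$

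We use Hardy's inequality in the form $\sum_{r\ge1}(\sum_{r'\ge r}x_{r'})^2\le4\sum_{r\ge1}r^2x_r^2$ [9, Theorem 331]. By (12),

$$\|a_{m\pm i}-a_m\|\le C\delta\sum_{i'=0}^i\sqrt{e_{m\pm i'}}\qquad(0\le i<T).$$

Applying Hardy's inequality on each side with $r=T-i$ gives

$$\sum_{|i|<T}\|a_{m+i}-a_m\|^2\le C\delta^2Z\bar e_m\le CT\bar e_m .$$

Since $\omega_i\le C/T$, it follows that $\|\bar a_m-a_m\|\le C\sqrt{\bar e_m}$ and

$$\sum_{|i|<T}\|a_{m+i}-u\|^2\le CTD^2.\tag{14}$$

Put $y_i=\omega_iQ(a_{m+i}-u)$, with $y_i=0$ for $|i|\ge T$. By (12) and summation by parts, the sum in (13) equals

$$\frac1\delta\sum_i\langle q_{m+i+1},y_{i+1}-y_i\rangle-\sum_i\langle p_{m+i},y_i\rangle.\tag{15}$$

For $-T\le i<T$, let $i'$ be whichever of $i$ and $i+1$ is closer to zero. Then $\|q_{m+i+1}\|\le C\sqrt{e_{m+i'}}$ and

$$\|y_{i+1}-y_i\|\le\|Q\|\Big(2\sqrt{\omega_{i'}/Z}\,\|a_{m+i'}-u\|+\min\{\omega_i,\omega_{i+1}\}\|a_{m+i+1}-a_{m+i}\|\Big).$$

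By Cauchy–Schwarz and (14), the first term contributes at most $C\|Q\|\delta^{-1}\sqrt{T/Z}\sqrt{\bar e_m}D\le C\|Q\|\sqrt{\bar e_m}D$ to (15). By (12), the second contributes at most $C\|Q\|\bar e_m$. The last sum in (15) is at most $C\|Q\|\sqrt{\bar e_m}D$ by (12) and (14). This proves (13), with a constant independent of $\beta$.

Now average (10) over $i$ around $m$ and, independently, over $k$ around $m'$. Put $\Delta=\|\bar a_m-\bar a_{m'}\|$. Jensen's inequality and (13) give

$$\bar h_m-\bar h_{m'}\le C(\bar e_m+\sqrt{\bar e_m}\,\Delta)+C\beta(\bar e_{m'}+\sqrt{\bar e_{m'}}\,\Delta)-\tfrac1{16}\Delta^2+\xi .$$

Absorb the cross terms into $\Delta^2/16$, and **fix $\beta$** so that the resulting coefficient of $\bar e_{m'}$ is at most $\frac12$. For an absolute constant $C_1\ge1$ we obtain

$$\bar E_m-\bar E_{m'}+\tfrac12\bar e_{m'}\le C_1\bar e_m+\xi.\tag{16}$$

**Step 3: boundedness.** Suppose $k\le K$ and $a_0,\dots,a_k$ have norm at most $K^{4.5}$. Apply (16) with $m=-T$ and $m'=k-T+1$, which involves only indices up to $k$. Since $\bar E_{m'}\le\bar E_{-T}+k\xi$, we get $\bar e_{m'}\le CK^6$.

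Thus $e_k\le Z\bar e_{m'}\le CK^{7.5}$, and (12) gives $\|a_{k+1}-a_k\|\le CK^{3.25}$. The same bound holds for the earlier increments, so $\|a_{k+1}\|\le K^{4.5}$. By induction, the norm bound holds for all $k\le K$.

**Step 4: decay.** Let $N=\lceil C_2T\ln K\rceil$ for a large absolute constant $C_2$. Then $N+T\le K$. Suppose the routine has not stopped before index $N+T$, and put $S_m=\bar E_m-\bar E_N$. For $T\le m\le N$, averaging (11) gives

$$S_m+\delta\bar e_m\le S_{m-1}+\xi.\tag{17}$$

By (16), $S_m\le C_1\bar e_m+\xi$. Therefore $(1+\delta/C_1)S_m\le S_{m-1}+2\xi$. Also $S_{T-1}\le S_{-T}+2T\xi\le CK^6$. For large $C_2$ these bounds imply $S_{N-1}\le CT\xi$.

Taking $m=N$ in (17) now gives $\bar e_N\le CT^2\xi$. Hence

$$\|\gamma_N\|^2\le8T^2\bar e_N/\omega_0\le CT^5\xi\le K^{-182}.$$

The routine would have stopped at index $N$, a contradiction. □

## B THE PROOF OF LEMMA 4.6

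By Lemma 4.5, the $i$-th call to Slice returns a solution $z$ for a point $c_i=b+b_i+a$ with $a\in U_2$, $\|a\|\le K^{4.5}$ and $\|P_2G(z)\|\le K^{-91}$. Put $\alpha=1/(4K)$. Since $|v|_A\ge\|Av\|$, applying (8) to two such solutions gives

$$\langle\psi_i-\psi_k,b_i-b_k\rangle\ge\alpha\|\psi_i-\psi_k\|^2-K^{-86}.\tag{18}$$

Next apply (8) to the base point and $z$, with $v=G(z)-G(0)$. We use three estimates:

$$\langle Av,b\rangle\le K^{-8}|v|_A\le\tfrac1{4K}|v|_A^2+K^{-15},$$

$$|\langle AG(0),b_i+a\rangle|\le K^{-8}|c_i|_A\le\tfrac18|c_i|_A^2+2K^{-16},$$

$$\|\psi_i\|^2\le2|v|_A^2+2K^{-16}.$$

They give

$$\tfrac18|c_i|_A^2+\tfrac\alpha2\|\psi_i\|^2\le\langle\psi_i,b_i\rangle+2K^{-15}.\tag{19}$$

As $|c_i|_A^2\ge K^{-16}\|b_i\|^2$, it follows that

$$\|b_i-\alpha\psi_i\|^2\le\big(1-\tfrac\alpha4K^{-16}\big)\|b_i\|^2+4\alpha K^{-15}\le K^2 .$$

Consider any number of calls in which the stopping test fails. For a probability vector $\pi$ on these calls, the point $b'=\sum_k\pi_k(b_k-\alpha\psi_k)$ lies in $\mathcal B$. By (18),

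$$\begin{aligned}\sum_i\pi_i\langle\psi_i,b_i-b'\rangle&=\frac12\sum_{i,k}\pi_i\pi_k\langle\psi_i-\psi_k,b_i-b_k\rangle+\alpha\Big\|\sum_i\pi_i\psi_i\Big\|^2\\&\ge\alpha\sum_i\pi_i\|\psi_i\|^2-K^{-86}.\end{aligned}$$

The minimax theorem therefore gives a single $b^*\in\mathcal B$ with

$$\langle\psi_i,b_i-b^*\rangle\ge\alpha\|\psi_i\|^2-K^{-86}\ge K^{-34}\|\psi_i\|\quad\text{for all }i .$$

So the set $(1-\nu)b^*+\nu\mathcal B$, with $\nu=K^{-35}/2$, survives every cut. A cut through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume [8]. Hence there are at most $Cd\ln K$ cuts. If $U_1=\{0\}$, the routine stops at the first call.

At termination, $\|P_1G(z)\|\le K^{16}\|\psi_i\|\le K^{-16}$. By (19), $\|c_i\|^2\le1+K^{16}|c_i|_A^2\le CK$. Substituting in (7) proves (9). □

## C THE PROOF OF LEMMA 4.7

We use downward induction on $j$.

For $j=\ell$, we have $\sigma_{\min}(W)\ge\lambda_\ell/4\ge4L$. One iteration gives $G(z_+)=g(z_+)-g(z)$, so $\|G(z_+)\|\le\frac14\|G(z)\|$. The total displacement is at most $6\rho$. The output is therefore a solution, found with at most $C\ln\Lambda$ queries.

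Now let $j<\ell$. The hypothesis $\|G(0)\|\le K^{-8}$ holds in stage 0 by the choice of $r_0$. Steps 1–3 concern any shift for which the points $\zeta_i$ have been computed. They show, by induction on the stage, that this hypothesis persists and that every argument of Reduce has norm at most one. Step 4 shows that in each stage some shift finishes.

**Step 1: the reduced problem is nearly linear.** Let $\vartheta\in\{K^{-16},K^{-8}\}$. Call a queried point $z$ *$\vartheta$-reduced* if

$$\|z\|\le K^2,\qquad\|G(z)\|\le K^3,\qquad\|(I-P_0)G(z)\|\le2\vartheta .$$

The points $\zeta_i$ have this property by (9). For two such points, $\|Av\|\le C\vartheta K^3$, so (6) gives $|\tau|\le C\vartheta K^5$.

Let $z$ be $\vartheta$-reduced. Let $(s_i,v_i)$ and $(s,v)$ be the differences of position and of $G$ from $\zeta_0$ to $\zeta_i$ and from $\zeta_0$ to $z$. Identity (2) gives

$$|\langle P_0v_i,s\rangle-\langle P_0v,s_i\rangle|\le C\vartheta K^5,$$

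where inserting $P_0$ costs only $C\vartheta K^2$. Since $P_0R^{-1}$ is symmetric, the left side is unchanged when $s$ and $s_i$ are replaced by $s+R^{-1}v/K$ and $s_i+R^{-1}v_i/K$. By (9), the $U_0$-components of these two vectors are $P_0\hat c(z)$ and $u_i$, up to errors of size $2K^{-199}$. Also $P_0v_i=B^\top u_i$. Summing squares over $i$ and using $C\sqrt d\le K$, we obtain

$$\|G(z)-P_0G(\zeta_0)-BP_0\hat c(z)\|\le\vartheta K^6.\tag{20}$$

The base point is $K^{-8}$-reduced and $\hat c(0)=0$, so $\|P_0G(\zeta_0)\|\le2K^{-2}$. By (9), we also have $\|B\|\le K^4$.

**Step 2: the two outcomes.** Suppose the algorithm returns $z$ in line 2. By (9), (20) and $\eta\ge1/K$,

$$\|G(z)\|\le\tfrac\eta4+3K^{-2}\le\tfrac\eta2,\qquad\|z\|\ge\|P_0\hat c(z)\|-\tfrac2K\|G(z)-G(0)\|\ge\tfrac12 .$$

In the original units, the displacement lies between $K^8\rho/2$ and $K^{10}\rho$. Thus $z$ is a resonance.

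Suppose instead that line 3 is reached with $\sigma_{\min}(B)\ge\eta/8$. The argument of Reduce has norm at most $16/K\le1$. By (9) and (20), the output satisfies $\|G(z)\|\le K^{-9}$. This is the hypothesis of the next stage in its own units.

**Step 3: $B$ stays nonsingular.** Mark the objects of the next stage by primes. In the present units, the points $\zeta_i'$ are $K^{-16}$-reduced by (9). Apply (20) to $\zeta_i'$ and $\zeta_0'$, subtract, and convert to the new units. This gives

$$\|B'^\top u_i-BP_0(s_i'+R^{-1}v_i'/K)\|\le2K^{-9}.$$

By (9), $P_0(s_i'+R'^{-1}v_i'/K)$ is within $2K^{-199}$ of $u_i$. Let $Q$ be the restriction of $(R^{-1}-R'^{-1})/K$ to $U_0$. Then $\|Q\|\le4/K$ and

$$\|B'^\top-B(I+QB'^\top)\|\le K^{-8}.$$

Testing on a unit vector $x$ that minimizes $\|B'^\top x\|$ yields

$$\min\{\sigma_{\min}(B'),1\}\ge(1-4/K)\min\{\sigma_{\min}(B),1\}-K^{-8}.$$

If stage 0 reaches line 3, then $\sigma_{\min}(B)\ge\eta/4$ there. Hence $\sigma_{\min}(B)\ge\eta/8$ in all 200 stages, as Step 2 requires.

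**Step 4: some shift finishes.** Suppose all $M+1$ shifts of a stage are abandoned. Each shift $t$ then has a resonance $s_t=\mathrm{Prox}(c)$, where $\|c\|\le K^5$ by Lemma 4.5. The specification gives $1\le\|s_t\|\le K^{16}$ and $\|c\|\le\eta\|s_t\|/2$. With $v_t=G(s_t)-G(0)$, it follows that

$$\|v_t+K(\operatorname{sign}(A)+tI)s_t\|\le2\eta K\|s_t\|.\tag{21}$$

By the choice of $M$, some $d+1$ of these points have norms in a common interval $[r,2r]$. We keep only those points.

Apply (6) to $0$ and $s_t$, and use (21). This gives $0\le-\frac K2|s_t|_A^2+C\eta Kr^2$. Hence

$$\|As_t\|\le C\sqrt\eta\,r,\qquad\|Av_t\|\le CK\sqrt\eta\,r .$$

By (6), every pair among $0$ and the points $s_t$ has $|\tau|\le CK\sqrt\eta\,r^2$. By (21), the quantity $\langle v_t,s_{t'}\rangle-\langle v_{t'},s_t\rangle$ is within $C\eta Kr^2$ of $K(t'-t)\langle s_t,s_{t'}\rangle$. Since $|t-t'|\ge1/(2M)$ for $t\ne t'$, identity (2) gives

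$$|\langle s_t,s_{t'}\rangle|\le CM\sqrt\eta\,r^2\qquad(t\ne t').$$

Also $\|P_2s_t\|\le2\|As_t\|\le C\sqrt\eta\,r$. The Gram matrix of the $d+1$ vectors $(I-P_2)s_t$ therefore has diagonal entries at least $r^2/2$. Its off-diagonal entries have size at most $CM\sqrt\eta\,r^2<r^2/(2d)$, because $dM\le CK_1^{1/5}$. These vectors are linearly independent, which contradicts $\dim(U_0\oplus U_1)\le d$.

**Step 5: output and cost.** If all stages finish, then in the original units

$$\|G(z_{200})\|\le K^{-200}\lambda_j\rho,\qquad\|z_{200}-z_0\|\le\tfrac14K^2\sum_kr_k\le K^{10}\rho .$$

This point is a solution if $\|z_{200}-z_0\|\le\rho/\eta$, and a resonance otherwise.

An attempt has at most 200 stages, $M+1$ shifts per stage, and $d+2$ calls to Reduce per shift. By Lemmas 4.5 and 4.6, it makes at most $C(d\ln K)^3\sqrt K$ calls to $\mathrm{Solve}_{j+1}$. □
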